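# Dependent Rounding in Hypergraphs of Bounded Codegree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dependent rounding scheme of Gandhi, Khuller, Parthasarathy and Srinivasan rounds the edges of a bipartite graph without bias, nearly preserves every degree, and makes the edges at each vertex negatively correlated. We ask when this is possible in a hypergraph. For hypergraphs with $m$ edges and fixed rank, in which any two vertices lie in at most $\kappa$ common edges, we give:

- an algorithm, running in expected polynomial time, with exact marginals and exact negative correlation at every vertex, whose degree errors are sub-Gaussian on the scale $O(\sqrt\kappa)$, however large the degrees, and never exceed $O(\sqrt{\kappa\log m})$;
- an example showing that the scale $\sqrt\kappa$ is optimal for every rank at least three; and
- a proof that there exists a rounding with the same marginals and the same sub-Gaussian scale in which the edges at every vertex are strongly Rayleigh.

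## 1 Introduction

In many integer programs, each variable appears in a few cardinality constraints. If the constraints form two families, each partitioning the variables, then the variables are the edges of a bipartite graph, and the dependent rounding scheme of Gandhi, Khuller, Parthasarathy and Srinivasan [11] applies. A third family turns the graph into a hypergraph, and the alternating paths and cycles that drive the scheme are no longer available. In this work we study how much of the scheme's guarantee survives.

Let $H=(V,E)$ be a hypergraph with $m$ nonempty edges and no isolated vertices. It has *rank* at most $r$, where $r\ge2$, if every edge has at most $r$ vertices. It has *codegree* at most $\kappa$, where $\kappa\ge1$, if any two vertices lie in at most $\kappa$ common edges. When $\kappa=1$, distinct edges share at most one vertex, and $H$ is called *linear*. The *star* $\delta(v)$ is the set of edges containing $v$. Given $x\in[0,1]^E$, we seek a random $X\in\{0,1\}^E$ with the following properties, where $d_v=\sum_{e\in\delta(v)}x_e$ and $D_v=\sum_{e\in\delta(v)}X_e$.

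**(P1): Marginal distribution.** $\Pr[X_e=1]=x_e$ for all $e\in E$.

**(P2$_\sigma$): Degree-preservation on scale $\sigma$.** For all $v\in V$ and all real $\theta$,
$$\mathbf E\big[e^{\theta(D_v-d_v)}\big]\le e^{\sigma^2\theta^2/2}.$$
In particular, $\mathrm{Var}(D_v)\le\sigma^2$ and $\Pr[|D_v-d_v|\ge t\sigma]\le2e^{-t^2/2}$.

**(P3): Negative correlation.** For all $v\in V$, $S\subseteq\delta(v)$ and $b\in\{0,1\}$,
$$\Pr\Big[\bigwedge_{e\in S}(X_e=b)\Big]\le\prod_{e\in S}\Pr[X_e=b].$$

For bipartite graphs, [11] achieves (P1) and (P3) with $|D_v-d_v|<1$. For hypergraphs, independent rounding achieves (P1) and (P3), but its error can be of order $\sqrt{d_v}$. Discrepancy methods [2, 4, 5] achieve an error depending only on $r$, but do not provide (P3). Can we have (P3) together with an error that does not grow with the degrees?

For a concrete case, consider rounding the cells of an $n\times n\times n$ table. If we constrain the sum on each axis-parallel *line*, the hypergraph has rank three and is linear. If we instead constrain the sum on each axis-parallel *plane*, it has rank three and codegree $n$. Discrepancy theory gives constant error in both cases. We show that (P3) separates them: $\sigma=O(1)$ is always achievable for lines, whereas planes can force $\sigma=\Omega(\sqrt n)$.

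In general, we achieve (P1), (P2$_\sigma$) and (P3) in expected polynomial time, with $\sigma^2=O(r^3)$ for linear hypergraphs and $\sigma^2=O(r^5\kappa)$ for codegree $\kappa$ (Theorem 2.5). The dependence on $\kappa$ is optimal for each fixed $r\ge3$ (Theorem 3.2). The same algorithm keeps all errors within $O(\sigma\sqrt{\log(rm)})$ with probability one. We do not obtain a probability-one bound independent of $m$.

We also prove a stronger statement about existence. In a linear hypergraph one may prescribe the *entire distribution* of each star, provided the distributions agree on single edges and satisfy a weak-dependence condition (Theorem 2.6). As a consequence, every star can be made strongly Rayleigh while (P1) and (P2$_\sigma$) hold with $\sigma$ of the same order (Theorem 2.8).

It is tempting to hold all large degrees fixed and move in the remaining directions, as in [5]. With negatively correlated steps this can get stuck at once, even in linear hypergraphs of arbitrarily large minimum degree (Proposition 3.3). We therefore replace each degree constraint by a weak quadratic penalty. Linearity makes the combined effect of all other penalties on any one star small in operator norm, and we cancel its off-diagonal part exactly by solving a linear system.

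**Organization of the paper.** Section 2 develops the scheme and its variants; Section 2.1 can be read alone and contains the main idea. Section 3 presents the two obstructions, and Section 4 gives an application to per-user guarantees. Section 5 discusses related work and open problems.

## 2 The Rounding Scheme and Its Variants

We treat linear hypergraphs in Section 2.1 and general codegree in Section 2.2. Section 2.3 strengthens (P3). Algorithms take rational inputs, and $\|\cdot\|$ denotes the Euclidean or operator norm. Throughout,
$$K=50r^3,\qquad \eta=1/K.$$

### 2.1 The scheme for linear hypergraphs

The scheme is a random walk. We first construct the covariance matrix of a step. For $0<\epsilon<1$, call a symmetric matrix $R$ *$\epsilon$-loose* if
$$\frac{\|\xi\|_\infty^2}{1+\epsilon}\le\xi^{\mathsf T}R\xi\le\frac{\|\xi\|^2}{1-\epsilon}\qquad\text{for all }\xi.\tag{1}$$
Equivalently, $R$ is positive definite, $R^{-1}\succeq(1-\epsilon)I$, and the diagonal entries of $R^{-1}$ are at most $1+\epsilon$. The equivalence uses the identity $(R^{-1})_{ee}=\max_{\xi\ne0}\xi_e^2/(\xi^{\mathsf T}R\xi)$.

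**Lemma 2.1** *Let $H$ be linear, of rank at most $r$. For each vertex $v$, let $R_v$ be an $\eta$-loose matrix indexed by $\delta(v)$. There is a positive definite matrix $U$ indexed by $E$ whose principal submatrix on each star $\delta(v)$ equals $R_v\Lambda_vR_v$, for some diagonal $\Lambda_v$ with diagonal entries in $[3/4,5/4]$. If the $R_v$ are rational, then $U$ is rational and can be computed in polynomial time.*

**Proof:** Let $P_v:\mathbb R^E\to\mathbb R^{\delta(v)}$ be the restriction map. Define
$$G_v=P_v^{\mathsf T}\big(R_v^{-1}-(1-\eta)I\big)P_v,\qquad \Pi=\Big((1-\eta)I+\sum_vG_v\Big)^{-1},\qquad W_v=P_v\sum_{u\ne v}G_u\Pi.$$
Each $G_v$ is positive semidefinite, with diagonal entries at most $2\eta$. Expanding $P_v=P_v\Pi^{-1}\Pi$ gives $P_v=R_v^{-1}P_v\Pi+W_v$, that is,
$$P_v\Pi=R_v(P_v-W_v).\tag{2}$$

We claim that $\|W_v\|\le1/(10r)$. Let $g$ be a unit vector and $z=\Pi g$. Then
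$$\sum_uz^{\mathsf T}G_uz=g^{\mathsf T}z-(1-\eta)\|z\|^2\le\frac1{4(1-\eta)}.$$
The Cauchy–Schwarz inequality for $G_u$ gives $(G_uz)_e^2\le2\eta\,z^{\mathsf T}G_uz$. Hence
$$\|W_vg\|^2=\sum_{e\in\delta(v)}\Big(\sum_{u\in e\setminus\{v\}}(G_uz)_e\Big)^2\le2\eta(r-1)\sum_{e\in\delta(v)}\ \sum_{u\in e\setminus\{v\}}z^{\mathsf T}G_uz.$$
By linearity, no vertex $u$ occurs twice in the double sum. So $\|W_vg\|^2\le\frac{\eta(r-1)}{2(1-\eta)}\le\frac{\eta r}2=\frac1{100r^2}$, as claimed.

For a symmetric matrix $M$ indexed by $E$, put
$$A_v(M)=W_vMP_v^{\mathsf T}+P_vMW_v^{\mathsf T}-W_vMW_v^{\mathsf T},\qquad L(M)=\sum_vP_v^{\mathsf T}\,\mathrm{off}(A_v(M))\,P_v,$$
where $\mathrm{off}$ sets the diagonal to zero. The claim and $r\ge2$ give $\|A_v(M)\|\le0.205\|M\|/r$. Removing the diagonal at most doubles the norm, and $\sum_vP_v^{\mathsf T}P_v\preceq rI$. Thus $\|L(M)\|\le0.41\|M\|$. The linear system
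$$M=I+L(M)$$
therefore has a unique symmetric solution. It satisfies $\|M\|<1.7$ and $\|M-I\|<0.7$, so it is positive definite.

Two distinct edges of $\delta(v)$ lie together in no other star. Consequently $P_vMP_v^{\mathsf T}=I+\mathrm{off}(A_v(M))$, and
$$(P_v-W_v)M(P_v-W_v)^{\mathsf T}=P_vMP_v^{\mathsf T}-A_v(M)=I-\mathrm{diag}(A_v(M)).$$
Call this diagonal matrix $\Lambda_v$. Its diagonal entries are within $0.205\cdot1.7/2<1/4$ of $1$. By (2), the matrix $U=\Pi M\Pi$ is as required. Computing it takes only rational linear algebra of polynomial size. □

For a star with $k$ edges, we use the $\eta$-loose matrix
$$R_v=\Big(I+\frac{\mathbf 1\mathbf 1^{\mathsf T}}K\Big)^{-1}=I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{K+k}.$$
Let $U_v=R_v\Lambda_vR_v$. For distinct $e,f\in\delta(v)$,
$$U_{ef}=-\frac{(\Lambda_v)_{ee}+(\Lambda_v)_{ff}}{K+k}+\frac{\mathrm{tr}\,\Lambda_v}{(K+k)^2}\le-\frac1{4(K+k)}.\tag{3}$$
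Also, $(R_v)_{ee}\ge1-1/K$, $\|R_v\|\le1$ and $R_v\mathbf 1=\frac K{K+k}\mathbf 1$. Therefore
$$U_{ee}\ge\frac23,\qquad\|U_v\|\le\frac54,\qquad\mathbf 1^{\mathsf T}U_v\mathbf 1\le\frac54\cdot\frac{kK^2}{(K+k)^2}.\tag{4}$$
The last bound says that the degree of a vertex hardly moves while many of its edges are moving.

**The algorithm.** Let $N=K+m$ and $\gamma=N^{-4}$, and initialize $y=x$. Call an edge *floating* if $1/m<y_e<1-1/m$. While there are floating edges, compute the matrix $U$ above for the hypergraph they form. Using an $LDL^{\mathsf T}$ factorization, write $U=\sum_jw_ja_ja_j^{\mathsf T}$ with rational $w_j>0$ and rational vectors $a_j$ satisfying $\|a_j\|_1=1$. Then take the following step.

> Choose $j$ with probability proportional to $w_j$. Let $z=\pm\gamma a_j$ with a uniformly random sign, and set $y:=y+z$.

Only floating edges move, and $y$ stays in $[0,1]^E$. When no edge is floating, call $e$ *low* if $y_e\le1/m$, and *high* otherwise. Finish as follows.

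> Select at most one low edge, choosing $e$ with probability $y_e$. Round it to $1$ and the other low edges to $0$. Independently, select at most one high edge, choosing $e$ with probability $1-y_e$. Round it to $0$ and the other high edges to $1$.

Conditional on the past, a step is symmetric and has covariance $\tau U$ for some $\tau>0$. Since $\|z\|^2\ge\gamma^2/m$ and $\mathrm{tr}\,U\le5m/4$,
$$\tau\ge\gamma^2/(2m^2).\tag{5}$$
The quantity $\|y\|^2\le m$ gains at least $\gamma^2/m$ in expectation per step. So the expected number of steps is at most $m^2/\gamma^2$. At most $m$ different matrices $U$ occur in a run, so bit lengths stay polynomial, and the expected running time is polynomial.

**Lemma 2.2** *Properties (P1) and (P3) hold.*

**Proof:** The walk is a bounded martingale and the finishing step is unbiased. This gives (P1).

We prove (P3) for $b=1$; for $b=0$, replace $y$ by $\mathbf 1-y$. Fix $S\subseteq\delta(v)$. We show that $\prod_{e\in S}y_e$ is a supermartingale. Let $S'$ be the set of floating edges of $S$, and put $u_e=z_e/y_e$ for $e\in S'$. A step multiplies the product by $\prod_{e\in S'}(1+u_e)$. This factor has mean $1$ if $|S'|\le1$.

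Otherwise, expand the factor. Terms of odd degree have mean zero. By (3), each term of degree two has mean at most $-\tau/(4N)$. Since $\|u\|_1\le m\gamma\le1$, the terms of degree at least four have total absolute value at most $\sum_{j\ge4}\|u\|_1^j/j!\le m^4\gamma^4$. By (5), the factor has mean at most
$$1-\frac{\gamma^2}{8m^2N}+m^4\gamma^4\le1.$$

It remains to check the finishing step. In a selection of at most one edge with probabilities $p_e$, no two edges are both selected, and a set $T$ is avoided with probability $1-\sum_Tp_e\le\prod_T(1-p_e)$. As the two selections are independent, $\mathbf E[\prod_SX_e\mid y]\le\prod_Sy_e$. □

**Lemma 2.3** *Property (P2$_\sigma$) holds with $\sigma^2=44K$.*

**Proof:** Fix $v$ and $\theta$. Let $Z=\sum_{e\in\delta(v)}(y_e-x_e)$, let $F$ be the set of floating edges at $v$, and let $k=|F|$. Define
$$\lambda_j=\frac{12\theta^2K^2}{(K+j)^2},\qquad\Phi=\theta Z+\frac14\sum_{j=1}^k\lambda_j-\lambda_k\sum_{e\in F}\big(y_e-\tfrac12\big)^2.$$
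The $\lambda_j$ are nonincreasing, so $\Phi\ge\theta Z$ always. Initially, $\Phi\le\frac14\sum_{j\ge1}\lambda_j\le3K\theta^2$. Let $T$ be the first time at which $k=0$ or $K+k<18|\theta|K$. We show that $e^\Phi$ is a supermartingale up to time $T$.

Consider a step taken before time $T$, so that $\lambda:=\lambda_k\le1/27$. First update $y$, keeping $F$ fixed. The change in $\Phi$ is
$$\Delta=\theta\sum_Fz_e-\lambda\sum_F(2y_e-1)z_e-\lambda\sum_Fz_e^2.$$
By (4), $\mathbf E[\Delta]\le-\frac23\lambda k\tau$. Using (4) and $\sum_Fz_e^2\le1$,
$$\mathbf E[\Delta^2]\le3\cdot\frac54k\tau\Big(\frac{\theta^2K^2}{(K+k)^2}+2\lambda^2\Big)\le\frac{15}4\Big(\frac1{12}+\frac2{27}\Big)\lambda k\tau\le\frac23\lambda k\tau.$$
Before time $T$ we have $|\theta|\le N$, so $|\Delta|\le(N+1)\gamma\le1$. Hence $\mathbf E[e^\Delta]\le1+\mathbf E[\Delta]+\mathbf E[\Delta^2]\le1$.

Next remove from $F$ the edges that have stopped floating, so that $k$ drops to $k'$. The middle term of $\Phi$ falls by at least $(k-k')\lambda_k/4$. The last term, with its sign, rises by at most this amount, because $\lambda_{k'}\ge\lambda_k$. This proves the supermartingale property.

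It follows that $\mathbf E[e^{\theta Z}]\le e^{3K\theta^2}$ at time $T$. At most $18|\theta|K$ edges at $v$ are then floating, so the rest of the walk increases $\theta Z$ by at most $18K\theta^2$. The finishing step adds to $Z$ two conditionally independent variables of mean zero, each confined to an interval of length one. By Hoeffding's lemma, they contribute a factor of at most $e^{\theta^2/4}$. Altogether, $\mathbf E[e^{\theta(D_v-d_v)}]\le e^{22K\theta^2}$. □

We have proved the following.

**Theorem 2.4** *On a linear hypergraph of rank at most $r$, the algorithm runs in expected polynomial time and satisfies (P1), (P3), and (P2$_\sigma$) with $\sigma^2=2200r^3$.*

### 2.2 General codegree, and a bound with probability one

Discarding outcomes with a large error would in general destroy (P1) and (P3). We now show that it can be done safely when all values are $1/2$, and then reduce to that case one binary digit at a time, as in [10, 13].

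**Theorem 2.5** *Let $H$ have rank at most $r$ and codegree at most $\kappa$, and let $q=1+\binom r2(\kappa-1)$. For any rational $x\in[0,1]^E$, we can sample in expected polynomial time a vector $X$ satisfying (P1), (P3), and (P2$_\sigma$) with $\sigma^2=O(r^3q)$. Moreover, with probability one,*
$$\max_v|D_v-d_v|\le\Gamma,\qquad\text{where }\Gamma=O\big(\sqrt{r^3q\log(rm)}\big).$$

**Proof:** We may assume $m\ge2$. An edge shares two or more vertices with at most $q-1$ other edges. Greedy coloring therefore splits $E$ into at most $q$ linear hypergraphs. Rounding them independently by Theorem 2.4 gives (P1), (P3) and (P2$_{\sigma_0}$), with $\sigma_0^2=44Kq$. Call this the *basic scheme*.

**Step 1: Halving.** Given $E'\subseteq E$, we construct a random $\chi\in\{0,1\}^{E'}$. Write $\xi_v=\sum_{e\in\delta(v)\cap E'}(\chi_e-\frac12)$ and $t=2\sigma_0\sqrt{\ln(rm^3)}$. The law of $\chi$ will be invariant under complementation, and for all $v$, $\theta$ and $S\subseteq\delta(v)\cap E'$ it will satisfy
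$$\mathbf E\Big[\prod_{e\in S}\chi_e\Big]\le2^{-|S|},\qquad|\xi_v|\le t,\qquad\mathbf E[e^{\theta\xi_v}]\le e^{2\sigma_0^2\theta^2}.\tag{6}$$
If $|E'|\le1$, a fair coin suffices. Otherwise, repeat the following trial until $|\xi_v|\le t$ for all $v$.

> Choose a uniformly random ordered pair of distinct edges of $E'$, and give them the values $1$ and $0$. Run the basic scheme on the other edges of $E'$, with all input values $1/2$. With probability $1/2$, complement the whole vector.

In one trial, $\mathbf E[e^{\theta\xi_v}]\le\cosh(\theta/2)e^{\sigma_0^2\theta^2/2}\le e^{\sigma_0^2\theta^2}$. There are at most $rm$ vertices, so a trial fails with probability at most $2rm\,e^{-t^2/(4\sigma_0^2)}=2/m^2\le1/2$.

Success is invariant under complementation, which gives the first inequality in (6) for $|S|\le1$. Suppose $|S|\ge2$. Given the chosen pair, a trial is all ones on $S$ with probability at most $2^{-|S|}$, and with probability zero if the pair lies in $S$. The pair lies in $S$ with probability at least $2/m^2$. So a trial is all ones on $S$ with probability at most $(1-2/m^2)2^{-|S|}$, and conditioning on success raises this to at most $2^{-|S|}$.

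Finally, by symmetry,
$$\mathbf E[e^{\theta\xi_v}\mid\text{success}]=1+\mathbf E[\cosh(\theta\xi_v)-1\mid\text{success}]\le1+2(e^{\sigma_0^2\theta^2}-1)\le e^{2\sigma_0^2\theta^2}.$$

**Step 2: Binary digits.** Let $\ell_0=\lceil\log_2m\rceil$. Round each $x_e$, independently and without bias, to an adjacent multiple $y_e$ of $2^{-\ell_0}$. This changes each degree by a variable of mean zero confined to an interval of length one. Then, for $\ell=\ell_0,\ldots,1$, apply Step 1 to the edges whose values are odd multiples of $2^{-\ell}$, and replace these values by
$$y'_e=(y_e-2^{-\ell})+2^{1-\ell}\chi_e.$$
The final vector is integral and satisfies (P1).

For $S\subseteq\delta(v)$, the product of the new values over $S$ is a multilinear polynomial in $\chi$ with nonnegative coefficients. By (6), its conditional mean is at most its value at $\chi\equiv1/2$, which is $\prod_Sy_e$. The same argument applies to $\mathbf 1-y'$ and $\mathbf 1-\chi$. So (P3) holds.

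Level $\ell$ changes the degree of $v$ by $2^{1-\ell}\xi_v$. Hence $|D_v-d_v|\le1+2t=:\Gamma$, and
$$\mathbf E[e^{\theta(D_v-d_v)}]\le\exp\Big(\frac{\theta^2}8+2\sigma_0^2\theta^2\sum_{\ell\ge1}4^{1-\ell}\Big)\le e^{3\sigma_0^2\theta^2}.\qquad\square$$

### 2.3 An extension of (P3): prescribing the law of every star

Let $\mu$ be a law with full support on $\{0,1\}^n$. Its *tilts* are the laws proportional to $\mu(X)e^{h\cdot X}$, for $h\in\mathbb R^n$. We use the standard fact that the mean of the tilt, as a function of $h$, is a diffeomorphism onto $(0,1)^n$ whose Jacobian is the covariance matrix. Call $\mu$ *$\epsilon$-loose* if the correlation matrix of each of its tilts satisfies (1).

**Theorem 2.6** *Let $H$ be linear, of rank at most $r$, and let $x\in(0,1)^E$. For each $v$, let $\mu_v$ be a $\frac1{50r^3}$-loose law on $\{0,1\}^{\delta(v)}$ with mean $x|_{\delta(v)}$. Then there is a random $X\in\{0,1\}^E$ such that $X|_{\delta(v)}$ has law exactly $\mu_v$ for every $v$.*

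**Proof:** The attainable families $(\mu_v)$ form a polytope. By the separation theorem, it suffices to prove that for arbitrary functions $f_v:\{0,1\}^{\delta(v)}\to\mathbb R$,
$$\sum_v\mathbf E_{\mu_v}[f_v]\le\max_{X\in\{0,1\}^E}\sum_vf_v(X|_{\delta(v)}).\tag{7}$$

For $y\in[0,1]^E$, let $\mu_v^y$ be the unique law with mean $y|_{\delta(v)}$ that minimizes relative entropy with respect to $\mu_v$. It is obtained by conditioning $\mu_v$ on the integral coordinates of $y$ and tilting the others. In particular, $\mu_v^x=\mu_v$.

The law $\mu_v^y$ is continuous in $y$. Indeed, suppose $y_j\to y$. By flipping coordinates at random, with total probability at most $\|y_j-y\|_1$, we can turn $\mu_v^y$ into a law with mean $y_j|_{\delta(v)}$. So every limit point of $\mu_v^{y_j}$ has relative entropy at most that of $\mu_v^y$, and must equal $\mu_v^y$.

Put $g_v(y)=\mathbf E_{\mu_v^y}[f_v]$ and $g=\sum_vg_v$. Fix $\epsilon>0$, and let $y$ maximize $g(y)+\epsilon\|y\|^2$ on $[0,1]^E$. We claim that $y$ is integral. Letting $\epsilon\to0$ then gives (7).

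Suppose not, and from now on consider only the fractional coordinates of $y$. Let $C_v$ and $R_v$ be the covariance and correlation matrices of $\mu_v^y$. Conditioning is a limit of tilts, and (1) is preserved by principal submatrices and by limits. So $R_v$ is $\eta$-loose.

Since $X_e^2=X_e$, the expectation $\phi(h)$ of any function under the tilt $h$ satisfies
$$\frac{\partial^2\phi}{\partial h_e^2}=(1-2y_e)\frac{\partial\phi}{\partial h_e},$$
where $y=y(h)$ is the mean. Apply this both to $g_v(y(h))$ and to each coordinate of $y(h)$. In the chain rule for $\partial^2g_v/\partial h_e^2$, the terms involving the gradient of $g_v$ then cancel, leaving
$$\big(C_v\,\nabla^2g_v\,C_v\big)_{ee}=0\qquad\text{for every fractional }e\in\delta(v).\tag{8}$$

Take $U$ from Lemma 2.1 for the matrices $R_v$. Let $\Sigma$ be diagonal with entries $\sqrt{y_e(1-y_e)}$, and let $\hat U=\Sigma U\Sigma$. On the star of $v$, the matrix $\hat U$ equals $C_v\Lambda'_vC_v$ for a diagonal $\Lambda'_v$. By (8), $\mathrm{tr}(\hat U\,\nabla^2g)=0$. Thus
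$$\mathrm{tr}\big(\hat U(\nabla^2g+2\epsilon I)\big)>0.$$
This is impossible, because $\hat U$ is positive definite and the Hessian at a maximum is negative semidefinite. □

It remains to find loose laws that concentrate the degree. A law on $\{0,1\}^n$ is *strongly Rayleigh* if its generating polynomial $\mathbf E[\prod_ez_e^{X_e}]$ has no zero with all $z_e$ in the open upper half-plane [6]. Write $|X|=\sum_eX_e$.

**Lemma 2.7** *There is an absolute constant $c$ such that, for all $Q>c$, all $n$ and all $h\in\mathbb R^n$, the law*
$$\mu(X)\ \propto\ \exp\Big(h\cdot X-\frac{|X|^2}{2Q}\Big)\tag{9}$$
*is strongly Rayleigh, is $(c/Q)$-loose, and satisfies $\mathbf E[e^{\theta(|X|-\mathbf E|X|)}]\le e^{cQ\theta^2}$ for all $\theta$.*

**Proof:** The family (9) is closed under tilts. All implied constants below are absolute.

**The strongly Rayleigh property.** A classical theorem of Laguerre says that multiplying the $j$th coefficient of a real-rooted polynomial by $e^{-j^2/(2Q)}$ keeps it real-rooted. Apply this to $(1+z)^n$. By the Grace–Walsh–Szegő theorem (see [6]), the symmetric multi-affine polynomial that agrees with the result when $z_1=\cdots=z_n$ has no zero with all variables in the upper half-plane. Substituting $e^{h_e}z_e$ for $z_e$ gives the claim.

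**A coupling.** Under (9), the variable $T=|X|$ has $\Pr[T=j]\propto b_je^{-j^2/(2Q)}$. Here $b_j$ is the $j$th elementary symmetric polynomial of the $e^{h_e}$, so $(b_j)$ is log-concave. Let $T^-$ have the law of $T$ reweighted by $e^{-j/Q}$. Then $\Pr[T^-+1=j]\propto b_{j-1}e^{-j^2/(2Q)}$. Both $e^{-j/Q}$ and $b_j/b_{j-1}$ are nonincreasing in $j$, so the quantile coupling gives
$$T^-\le T\le T^-+1.\tag{10}$$

**Concentration.** Let $M(\theta)$ be the mean of $|X|$ after tilting by $e^{\theta|X|}$. It is nondecreasing, and $M(\theta+1/Q)\le M(\theta)+1$ by (10). Thus $|M(\theta)-M(0)|\le Q|\theta|+1$. Integrating,
$$\ln\mathbf E[e^{\theta(|X|-\mathbf E|X|)}]\le Q\theta^2/2+|\theta|.$$
So $|X|$ deviates from its mean by at least $t+1$ with probability at most $2e^{-t^2/(2Q)}$, and $\mathrm{Var}|X|=O(Q)$. This holds for every tilt. Hence $M'(\theta)=O(Q)$ for all $\theta$, and integrating twice gives the stated bound.

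**The lower bound in (1).** Fix $e$, and let $T=|X|-X_e$. The laws of $T$ given $X_e=0$ and given $X_e=1$ are related as $T$ and $T^-$ in (10). The conditional probability $\psi$ that $X_e=1$, given the other coordinates, is a $\frac1{4Q}$-Lipschitz function of $T$. Therefore
$$\mathrm{Var}(\psi)=\mathrm{Cov}(\psi,X_e)=\mathrm{Var}(X_e)\big(\mathbf E[\psi\mid X_e=1]-\mathbf E[\psi\mid X_e=0]\big)\le\frac{\mathrm{Var}(X_e)}{4Q}.$$
Conditioning on the other coordinates, we obtain for every $a\in\mathbb R^n$
$$\mathrm{Var}(a\cdot X)\ge a_e^2\big(\mathrm{Var}(X_e)-\mathrm{Var}(\psi)\big)\ge\Big(1-\frac1{4Q}\Big)a_e^2\,\mathrm{Var}(X_e).$$

**The upper bound in (1).** By the intermediate value theorem, there is a $t$ for which the numbers $p_e=1/(1+e^{t/Q-h_e})$ sum to $t$. Put
$$Y_e=X_e-p_e,\qquad s_e=p_e(1-p_e),\qquad s=\sum_es_e,\qquad B=Q+s.$$
Then $\mu$ is the product law with means $p_e$, reweighted by
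$$w=e^{-(\sum_eY_e)^2/(2Q)}=\sqrt{\frac Q{2\pi}}\int_{\mathbb R}e^{i\theta\sum_eY_e}e^{-Q\theta^2/2}\,d\theta.$$
Write $\mathbf E_0$ for expectation under the product law, and $\varphi_e(\theta)=\mathbf E_0[e^{i\theta Y_e}]$. A direct calculation gives $\mathbf E_0[Y_ee^{i\theta Y_e}]=2is_e\sin(\theta/2)e^{i\theta(1/2-p_e)}$. So for a set $I$ of $j\le2$ coordinates,
$$\mathbf E_0\Big[w\prod_{e\in I}Y_e\Big]=\sqrt{\frac Q{2\pi}}\;i^jJ_I\prod_{e\in I}s_e,$$
where
$$J_I=\int_{\mathbb R}\big(2\sin\tfrac\theta2\big)^j\,\Psi(\theta)\,e^{-Q\theta^2/2}\,d\theta,\qquad\Psi(\theta)=\prod_{e\in I}e^{i\theta(1/2-p_e)}\prod_{f\notin I}\varphi_f(\theta).$$
Since $|\varphi_f|^2=1-4s_f\sin^2(\theta/2)$, we have $|\Psi(\theta)|=O(e^{-2s\sin^2(\theta/2)})$.

Consider first $|\theta|>1$. Using $\theta^2/4\ge\sin^2(\theta/2)$, the integrand is
$$O\big(|\sin(\theta/2)|^je^{-B\sin^2(\theta/2)}\big)\cdot e^{-Q\theta^2/4}.$$
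The first factor is periodic, with integral $O(B^{-(j+1)/2})$ over a period. So this range contributes $O(B^{-(j+1)/2}e^{-Q/4})$.

Now let $|\theta|\le1$. The second derivative of $\ln\varphi_f$ is $-s_fe^{i\theta}/(1-p_f+p_fe^{i\theta})^2$, so its third and fourth derivatives are $O(s_f)$. The real part of $\ln\varphi_f$ is even and the imaginary part is odd. Taylor's theorem gives $\Psi=\exp(-s\theta^2/2+\alpha+i\beta)$, with real
$$\alpha=O(\theta^2+s\theta^4),\qquad\beta=O(|\theta|+s|\theta|^3).$$
Both $|\Psi|$ and $e^{-s\theta^2/2}$ are $O(e^{-s\theta^2/4})$, and they differ by at most $|\alpha|$ times the larger of the two. Also $|\Psi|-\mathrm{Re}\,\Psi\le\beta^2|\Psi|/2$ and $|\mathrm{Im}\,\Psi|\le|\beta||\Psi|$. Absorbing powers of $s\theta^2$ into the exponential, we get
$$\mathrm{Re}\,\Psi=e^{-s\theta^2/2}+O(\theta^2e^{-s\theta^2/8}),\qquad\mathrm{Im}\,\Psi=O(|\theta|e^{-s\theta^2/8}).$$
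By parity, only the real part contributes to $J_I$ for even $j$, and only the imaginary part for $j=1$. Using $4\sin^2(\theta/2)=\theta^2+O(\theta^4)$ and integrating,
$$J_\emptyset=\sqrt{2\pi}B^{-1/2}\big(1+O(\tfrac1Q)\big),\qquad J_{\{e\}}=O\big(B^{-1/2}/Q\big),\qquad J_{\{e,f\}}=\sqrt{2\pi}B^{-3/2}\big(1+O(\tfrac1Q)\big).$$

Dividing by $J_\emptyset$, we find that under $\mu$,
$$\mathbf E[Y_e]=O(s_e/Q),\qquad\mathbf E[Y_eY_f]=-\frac{s_es_f}B\big(1+O(\tfrac1Q)\big)\quad(e\ne f).$$
As $Y_e^2=s_e+(1-2p_e)Y_e$, both $\mathbf E[Y_e^2]$ and $\mathrm{Var}(X_e)$ equal $s_e(1+O(1/Q))$. Thus
$$\mathrm{Var}(a\cdot X)\le\mathbf E[(a\cdot Y)^2]\le\big(1+O(\tfrac1Q)\big)\sum_ea_e^2s_e-\frac1B\Big(\sum_ea_es_e\Big)^2+O\Big(\frac1{QB}\Big)\Big(\sum_e|a_e|s_e\Big)^2.$$
Drop the middle term, and use $(\sum_e|a_e|s_e)^2\le B\sum_ea_e^2s_e$. This leaves
$$\mathrm{Var}(a\cdot X)\le\big(1+O(\tfrac1Q)\big)\sum_ea_e^2\,\mathrm{Var}(X_e),$$
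which is the upper bound in (1). □

**Theorem 2.8** *Let $H$ and $q$ be as in Theorem 2.5. For every $x\in[0,1]^E$ there exists a random $X$ satisfying (P1) and (P2$_\sigma$), with $\sigma^2=O(r^3q)$, such that $X|_{\delta(v)}$ is strongly Rayleigh for every $v$.*

**Proof:** Set aside the integral coordinates of $x$. If $H$ is linear, take $Q=cK$, and let $\mu_v$ be the law (9) with mean $x|_{\delta(v)}$. Then apply Lemma 2.7 and Theorem 2.6. In general, treat the $q$ linear classes independently; a product of strongly Rayleigh laws is strongly Rayleigh. □

Strongly Rayleigh laws are negatively associated [6]: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. So Theorem 2.8 gives, at all vertices at once, the strengthening of (P3) that [11, Theorem 2.4] proves for a single star.

## 3 Two Obstructions

We now show that the error must depend on the codegree, and that our walk could not have held large degrees fixed. Both facts come from one inequality.

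**Lemma 3.1** *Let random variables of finite variance, with pairwise nonpositive covariances, occupy some cells of a grid. Then the variances of all row sums and all column sums add up to at least the sum of the variances of the entries.*

**Proof:** Let $a$ be the sum of the variances of the entries, and let $-b$ be the sum of the covariances over all ordered pairs of distinct cells. The grand total has variance $a-b\ge0$. No two cells share both a row and a column, so the row and column variances add up to at least $2a-b\ge a$. □

**Theorem 3.2** *For every $\kappa\ge1$ there is a 3-partite hypergraph of rank three and codegree $\kappa$ in which every rounding of $x\equiv1/2$ satisfying (P1) and (P3) has $\mathrm{Var}(D_v)\ge\kappa/8$ for some $v$.*

**Proof:** Take the edges $\{o,u_i,w_j\}$ for $1\le i,j\le\kappa$, arranged in a grid. By (P3) at $o$, all covariances are nonpositive. By Lemma 3.1, the degree variances of the $2\kappa$ vertices $u_i$ and $w_j$ add up to at least $\kappa^2/4$. □

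This is the instance with plane constraints mentioned in the introduction: put $1/2$ on one plane of the table and $0$ elsewhere. Together, Theorems 2.5 and 3.2 show that for each fixed $r\ge3$, the best possible $\sigma$ is $\Theta(\sqrt\kappa)$.

**Proposition 3.3** *For every $k\ge1$ there is a linear hypergraph of rank three, with at least $k$ edges at every vertex, that has the following property. If a random $z\in\mathbb R^E$ of finite variance sums to zero on every star, and has nonpositive covariance on every pair of distinct intersecting edges, then $z$ is almost surely constant.*

**Proof:** Let $H_0$ have $k$ left vertices, $k$ right vertices and no edges. Suppose $H_j$ has $n$ left and $n$ right vertices. Form $H_{j+1}$ from $n+1$ disjoint copies of $H_j$ and a new vertex $o$. For each ordered pair $(a,b)$ of distinct copies, add an edge consisting of $o$, a left vertex of $a$ and a right vertex of $b$. Do this so that each left or right vertex gets exactly one new edge. The result is linear, and $H_k$ has at least $k$ edges at every vertex.

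We prove the property for every $H_j$ by induction; it is trivial for $H_0$. Place the new edge $(a,b)$ of $H_{j+1}$ in row $a$ and column $b$ of a grid. Let $\rho_a$ and $\rho'_a$ be the sums of $z$ on row $a$ and on column $a$. Add the equations of the left vertices of copy $a$, and subtract those of its right vertices. The old edges cancel, and we get $\rho_a=\rho'_a$.

Row $a$ and column $a$ are disjoint subsets of $\delta(o)$, so $\mathrm{Var}(\rho_a)=\mathrm{Cov}(\rho_a,\rho'_a)\le0$. Thus all row and column sums are constant. By Lemma 3.1, $z$ is constant on every new edge. Now apply the induction hypothesis to $z-\mathbf E[z]$ on each copy. □

## 4 Per-user Guarantees under Several Capacity Constraints

Suppose each vertex $v$ has a capacity $c_v$, and call a set of edges *feasible* if it has at most $c_v$ edges at every $v$. Each user $i$ names a subset $S_i$ of some star, and is satisfied if an edge of $S_i$ is chosen. Let $p^*$ be the largest $p$ for which some distribution on feasible sets satisfies every user with probability at least $p$.

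For example, let the edges be the triples (page, region, time) at which a broadcaster may transmit, with a capacity on each axis-parallel line of this table. A user in one region wants one page, at any of a given set of times. This adds two families of constraints to the problem with arbitrary time-windows in [11, Section 4.3.4]. The hypergraph is linear, of rank three.

**Theorem 4.1** *Let $H$ and $\Gamma$ be as in Theorem 2.5, and suppose every capacity is at least $c_{\min}>\Gamma$. In expected polynomial time we can sample an edge set that is feasible with probability one, and satisfies each user with probability at least*
$$\Big(1-\frac\Gamma{c_{\min}}\Big)\big(1-e^{-p^*}\big)\ \ge\ \Big(1-\frac\Gamma{c_{\min}}\Big)\Big(1-\frac1e\Big)p^*.$$

**Proof:** Maximize $p\le1$ over $x\in[0,1]^E$, subject to $\sum_{\delta(v)}x_e\le c_v$ for all $v$ and $\sum_{S_i}x_e\ge p$ for all $i$. The optimum is at least $p^*$. Let $\alpha=1-\Gamma/c_{\min}$, with $\Gamma$ rounded up to an integer in Theorem 2.5, and round $\alpha x$ by that theorem. Then $D_v\le\alpha c_v+\Gamma\le c_v$ always. By (P3), user $i$ is satisfied with probability at least
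$$1-\prod_{e\in S_i}(1-\alpha x_e)\ge1-e^{-\alpha p^*}\ge\alpha(1-e^{-p^*}).\qquad\square$$

For fixed $r$ and $\kappa$, the loss from scaling is $O(\sqrt{\log m}/c_{\min})$. Independent rounding with a union bound loses $O(\sqrt{\log m/c_{\min}})$, and is feasible only with high probability.

## 5 Discussion

The scheme of [11] builds on pipage rounding [1] and on Srinivasan's rounding for a single cardinality constraint [15]. Property (P3) yields Chernoff bounds for nonnegative sums within a star [14]. Chekuri, Vondrák and Zenklusen [7] extended the approach to matroids and to intersections of two matroids. These methods rely on integral polytopes, and integrality already fails for three-way tables [9].

On the discrepancy side, Beck and Fiala [5] obtain error at most $r$, and a recent algorithm of Guo, Fang and Lu obtains $O(\sqrt r)$; see [3]. The Gram–Schmidt walk [4] gives (P1) and (P2$_\sigma$) with $\sigma^2=O(r)$. Closest to our work is that of Bansal [2], who obtains (P1), error at most $2r$ with probability one, and Bernstein's inequality for all linear functions, up to a constant factor in the exponent. These results need no assumption on the codegree. By Theorem 3.2, none of them can be strengthened to include (P3) in that generality.

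Several of our tools are borrowed. Walks with a designed covariance, and potentials corrected by a quadratic energy term, are used in [2]. Rounding by binary digits goes back at least to [13], and Doerr [10] observed that it preserves negative correlation. Identity (8) is the infinitesimal form of stochastic localization with a diagonal driving matrix; see [8]. The Fourier estimate in Lemma 2.7 follows the approach of Hájek [12] to rejective sampling. Vorob'ev [16] showed that consistent marginals extend to a joint law when their index sets form an acyclic family; Theorem 2.6 allows cycles, and restricts the overlaps and the laws instead. To our knowledge, the covariance construction of Lemma 2.1 is new.

Three questions remain open. The most interesting is whether, for linear hypergraphs, (P1) and (P3) are compatible with a probability-one error bound depending only on $r$. The second is the correct dependence on $r$: our variance bound is $O(r^3)$, against $O(r)$ without (P3). Finally, Theorems 2.6 and 2.8 assert existence only, and it would be useful to have an efficient sampler for them.
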